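# Rates of Convergence for Log-SOS-Concave Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast maximum likelihood over the densities $\exp(-s)$, with $s$ an sos-convex polynomial of degree $d$ in $p$ variables, approaches unrestricted log-concave maximum likelihood. Hu and Cytrynbaum stated convergence without a rate, assuming a denseness conjecture. We prove unconditionally that, for any full-dimensional data set interior to the domain, the log-likelihood gap has exact order $1/d$. The only exception is when the log-concave estimator is log-affine on its support, and then the exact order is $(\log d/d)^2$. We also show that every log-concave density is within squared Hellinger distance $O(d^{-2}\log^8 d)$ of the family, with a constant depending only on $p$, and that the exponent 2 is optimal. Consequently, for $p\ge2$ and $n$ observations, the estimator is minimax optimal up to a logarithm once $d\ge n^{1/(p+1)}\log^4n$, and no smaller power of $n$ suffices.

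## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^p$ be observations from an unknown density. A maximum likelihood estimator over a class of densities is a member $f$ of the class that maximizes

$$\frac1n\sum_{i=1}^n\log f(X_i).\tag{1.1}$$

The class of all log-concave densities is treated in [Cule et al. (2010)]. There the maximizer $f^*$ is supported on the convex hull $C_n$ of the data, and its logarithm is piecewise affine. By [Kim and Samworth (2016)] and [Kur et al. (2019)], its squared Hellinger risk is minimax optimal up to a logarithm.

In [Hu and Cytrynbaum] the class is reduced to densities $e^{-s}$ on a convex set $K$, where $s$ is an sos-convex polynomial of degree at most $d$. The constraint then becomes semidefinite, and the estimator $f_d$ is smooth on $K$. Assuming that sos-convex polynomials are dense among convex functions, their Theorem 5.2 gives a sequence of such densities converging in distribution to $f^*$. Their Theorem 5.3 states, under the same assumption, that

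$$\Delta_d=\frac1n\sum_{i=1}^n\log\frac{f^*(X_i)}{f_d(X_i)}\to0\qquad(d\to\infty).$$

Denseness itself is now known. It follows from the perturbation method of [Lasserre and Netzer (2007)], as noted in [Gammer (2026)]. Rates of uniform approximation by convex polynomials are given in [Shvedov (1982)] and [Bondarenko et al. (2026)]. Sos-certified convex regression on a box is studied in [Curmei and Hall (2020)], and polynomial exponential families for smooth log-densities in [Barron and Sheu (1991)]. These results concern continuous functions on a bounded domain, whereas $-\log f$ can have unbounded slope and can jump to $+\infty$ across an arbitrary convex surface. We know of no earlier rate for $\Delta_d$ or for the risk of $f_d$.

We prove the following.

(1) Every log-concave density is approximated with squared Hellinger error $O(d^{-2}\log^8d)$, uniformly over the class. Even arbitrary polynomials $s$ cannot beat the order $d^{-2}$ (Theorem 5.3).

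(2) For fixed data in the interior of $K$, we have $\Delta_d\asymp1/d$ if $\log f^*$ is not affine on $C_n$, and $\Delta_d\asymp(\log d/d)^2$ if it is. Moreover $\log f_d\to\log f^*$ uniformly on $C_n$ (Theorem 5.4).

(3) The worst-case risk of $f_d$ is at most a constant times the known bound for $f^*$ plus $d^{-2}\log^8n$, and at least a constant times $d^{-2}$ (Theorem 5.5).

The main step is an sos-convex approximation of a maximum of affine functions, in which the error on each piece grows only like the square root of its slope.

Section 2 gives a criterion for sos-convexity, and Section 3 sets up the estimation problem. Section 4 constructs the approximate maximum. Section 5 proves the three results, and Section 6 lists what remains open.

## 2 Sums of Squares and SOS-Convexity

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p$ unless stated otherwise.

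### 2.1 Definitions

For real polynomials, write $q\preceq r$ if $r-q$ is a sum of squares (sos). An *sos-matrix* is a finite sum $\sum_jY_jY_j^T$ with real polynomial vectors $Y_j$. A polynomial is *sos-convex* if its Hessian is an sos-matrix [Helton and Nie (2010)]. Sos-matrices of bounded degree form a closed convex cone, and so does the set $\Sigma_d$ of sos-convex polynomials of degree at most $d$. Nonnegative univariate polynomials are sos, so a convex univariate polynomial of an affine function is sos-convex.

The Chebyshev polynomials, defined by $T_k(\cos\theta)=\cos k\theta$, satisfy

$$\tfrac12e^{k\sqrt\eta}\le T_k(1+\eta)\le e^{k\sqrt{2\eta}}\qquad(0\le\eta\le1).\tag{2.1}$$

A *frame* is a list $t_1,\dots,t_m$ of real affine functions with $|t_i(0)|\le2$ and $|\nabla t_i|\le1$, whose first $p$ members are the coordinates. It defines the polytope $D=\{x:|t_i(x)|\le1\text{ for all }i\}$. A *Chebyshev product of order at most $N$* is a polynomial

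$$T_{k_1}(t_{i_1})\cdots T_{k_r}(t_{i_r}),\qquad r\ge0,\quad k_j\ge1,\quad k_1+\dots+k_r\le N.$$

Monomials of degree at most $N$ are examples. We write $[q]_N\le\delta$ if $q$ is a linear combination of such products whose coefficients have absolute sum at most $\delta$.

### 2.2 Correcting a Hessian

**Lemma 2.1.** *For every frame and $N\ge1$ there is a polynomial $U$ of degree at most $8N$ such that $\nabla^2U-I$ is an sos-matrix, $U\le CmN^9$ on $D$, and $\pm a\preceq U$ for every Chebyshev product $a$ of order at most $N$.*

*Proof.* We use a classical sos form of the arithmetic-geometric mean inequality. If $w_j\ge2$ are powers of two with $\sum1/w_j=1$, then

$$\pm\prod_ja_j\preceq\sum_ja_j^{w_j}/w_j.\tag{2.2}$$

This is clear for two factors. In general the largest exponent $w$ occurs twice, say for $a_1$ and $a_2$. Merge them into one factor with exponent $w/2$, and use induction together with $2(a_1a_2)^{w/2}\preceq a_1^w+a_2^w$.

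For $1\le k\le N$, let $w(k)$ be the power of two in $[2N/k,4N/k)$ and put $r_k=T_k^{w(k)}$. A Chebyshev product $a$ of order at most $N$ has $\sum_j1/w(k_j)\le1/2$. After padding with factors equal to 1, (2.2) gives $\pm a\preceq1+\sum_{i,k}r_k(t_i)$. Define

$$R_k(t)=r_k(t)+\int_0^t(t-\tau)\big(1+r_k''(\tau)^2\big)d\tau.$$

Then $R_k\ge r_k$ and $R_k''=1+r_k''+(r_k'')^2>0$ on $\mathbb R$, and $\deg R_k\le8N$. Markov's inequality gives $|r_k''|\le(4N)^4$ on $[-1,1]$, so $R_k\le CN^8$ there. Take $U=1+|x|^2/2+\sum_{i,k}R_k(t_i)$. □

The next statement is a quantitative perturbation argument in the spirit of [Lasserre and Netzer (2007)].

**Proposition 2.2.** *Let $\deg q\le16N$ and $\nabla^2q=M+E$, where $M$ is an sos-matrix and $[E_{jk}]_N\le\delta$ for all $j,k$. Then some $s\in\Sigma_{16N}$ satisfies $|s-q|\le C\delta m^2N^{18}$ on $D$.*

*Proof.* Put $s=q+p\delta U^2/2$. Then

$$\nabla^2s=M+p\delta\,\nabla U\nabla U^T+p\delta\,U(\nabla^2U-I)+(p\delta UI+E).$$

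The first three terms are sos-matrices, since $U$ is sos. With $e_j$ the standard basis vectors, the last term equals

$$\frac14\sum_{j,k}\sum_\pm(\delta U\pm E_{jk})(e_j\pm e_k)(e_j\pm e_k)^T,$$

and $\delta U\pm E_{jk}$ is sos by Lemma 2.1. □

## 3 The Log-SOS-Concave Estimation Problem

### 3.1 Notations

We write $P_ng=\frac1n\sum_ig(X_i)$, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\|g\|_{A,\infty}=\sup_A|g|$. The closed unit ball is $B$. Log-concave densities are taken upper semicontinuous, so they attain their maximum. For such a density put

$$Q_L(f)=\{x:f(x)\ge e^{-L}\|f\|_\infty\}.$$

### 3.2 Problem Setup

Let $K\subseteq\mathbb R^p$ be closed and convex with nonempty interior. We allow $K=\mathbb R^p$. For $d\ge2$, let $\mathcal F_d$ be the set of densities $e^{-s}1_K$ with $s\in\Sigma_d$.

Assume that $C_n\subseteq K$ and that $C_n$ has nonempty interior. Then $f^*=e^{-h}$ exists and is unique, and $h$ is convex, piecewise affine on $C_n$, and $+\infty$ elsewhere [Cule et al. (2010)], [Dümbgen et al. (2011)]. As in those papers, we use the functional

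$$\Phi(s)=P_ns+\int_Ke^{-s}.$$

Among functions differing by a constant, $\Phi$ is smallest at the one with $\int_Ke^{-s}=1$. Hence $h$ minimizes $\Phi$ over convex functions, and maximizing (1.1) over $\mathcal F_d$ amounts to minimizing $\Phi$ over $\Sigma_d$. If $s_d$ is the minimizer, then

$$f_d=e^{-s_d}1_K,\qquad\Delta_d=\Phi(s_d)-\Phi(h).$$

### 3.3 Properties

The following facts are standard for log-concave likelihoods (compare [Dümbgen et al. (2011)]). We include their short proofs.

**Lemma 3.1.** *Let $f$ be a log-concave density.*

*(i) We have $\int\sqrt f\le2^p\|f\|_\infty^{-1/2}$, and the integral of $f$ outside $Q_L(f)$ is at most $2^pe^{-L/2}$.*

*(ii) $H^2(f^*,f)\le P_n\log(f^*/f)$. In particular, $H^2(f^*,f_d)\le\Delta_d$.*

*(iii) $P_n\log(\|f^*\|_\infty/f^*)\le2p$.*

*Proof.* (i) If $x_0$ is a mode, integrate $f((x+x_0)/2)\ge\sqrt{\|f\|_\infty f(x)}$. Outside $Q_L(f)$, use $f\le e^{-L/2}\sqrt{\|f\|_\infty f}$.

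(ii) We may assume $f>0$ at the data. Let $\beta=\int\sqrt{ff^*}$. Comparing the likelihood of $f^*$ with that of the log-concave density $\sqrt{ff^*}/\beta$ gives $P_n\log(f^*/f)\ge-2\log\beta\ge2(1-\beta)$.

(iii) Compare $f^*$ with $\sqrt{f^*}/\int\sqrt{f^*}$ and use (i). This gives the bound $2p\log2$. □

**Lemma 3.2.** *The minimizer $s_d$ exists and is unique, and $\sup_{d\ge2}\|s_d\|_{C_n,\infty}<\infty$.*

*Proof.* By comparison with a fixed quadratic, we need only consider $s$ with $\int_Ke^{-s}=1$ and $P_ns\le b_0$, where $b_0$ is independent of $d$. Let $a$ and $a+b$ be the minimum and maximum of $s$ on $C_n$. The maximum is attained at a data point, so $a+b/n\le b_0$.

By convexity, $s\le a+1$ on a copy of $C_n$ shrunk toward the minimizer by the factor $1/(1+b)$. Thus $1\ge e^{-a-1}(1+b)^{-p}\operatorname{vol}(C_n)$. These two inequalities bound $|a|$ and $b$ independently of $d$.

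Existence now follows from the closedness of $\Sigma_d$ and Fatou's lemma. Uniqueness follows from the strict convexity of $\Phi$ where it is finite. □

## 4 Construction

We first smooth a maximum of affine functions so that its Hessian is a sum of holomorphic squares. We then approximate by polynomials and remove the error with Proposition 2.2. Analytic sums of squares are also used as an intermediate step in [Zhao and Gan (2026)], for Putinar certificates.

### 4.1 Tools from Complex Analysis

We need two theorems. In both, $\psi$ is plurisubharmonic on $\mathbb C^p$ and integrals are over $\mathbb C^p$.

**(H)** [Hörmander (1990), Theorem 4.4.2]. If $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\psi}<\infty$, then $\bar\partial u=\omega$ has a solution with

$$\int|u|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\psi}.$$

**(S)** [Skoda (1972), Théorème 1, with $\alpha=2$]. Let $F$ and $G=(G_0,\dots,G_m)$ be entire, with $m\ge p$. If the right side below is finite, then $F=\sum_iG_iF_i$ with entire $F_i$ satisfying

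$$\sum_i\int|F_i|^2|G|^{-4p}e^{-\psi}\le2\int|F|^2|G|^{-4p-2}e^{-\psi}.$$

For $w=\cos(\alpha+\mathrm i\beta)$ with $\alpha,\beta$ real, put $g(w)=|\beta|$. This is the Green function of $[-1,1]$ with pole at infinity, and it is subharmonic on $\mathbb C$. Given a frame, define

$$V(z)=\max_ig(t_i(z)),\qquad\Omega_\rho=\{V<\rho\},\qquad\|F\|_N^2=\int|F|^2e^{-2NV}.$$

The function $V$ is plurisubharmonic, vanishes on $D$, and satisfies $V(\bar z)=V(z)$. Since $\cosh g(w)=(|w-1|+|w+1|)/2$, and $\cosh a-\cosh b\ge(a-b)^2/2$ for $a\ge b\ge0$, we have

$$c(1+|z|)\le e^{V(z)}\le C(1+|z|),\qquad|V(z)-V(z')|\le\sqrt{2|z-z'|}.\tag{4.1}$$

If $F$ is holomorphic on the ball of radius $N^{-2}$ about $z$, the mean value inequality therefore gives

$$|F(z)|\le CN^{2p}e^{NV(z)}\|F\|_N.\tag{4.2}$$

In particular, an entire function with $\|F\|_N<\infty$ is a polynomial of degree at most $N$. None of these constants depends on the frame.

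**Lemma 4.1.** *For a real polynomial $F$ and an integer $N\ge1$ with $\|F\|_N<\infty$, we have $[F]_N\le(2m)^{C\log(2N)}\|F\|_N$.*

*Proof.* We allow complex coefficients and take real parts at the end. Suppose $N\ge2p+1$. Put $k=\lfloor N/(2p+1)\rfloor$ and $G=(1,T_k(t_1),\dots,T_k(t_m))$. From $|T_k(\cos(\alpha+\mathrm i\beta))|^2=\cos^2k\alpha+\sinh^2k\beta$ we get

$$\tfrac14e^{2kV}\le|G|^2\le(m+1)e^{2kV}.$$

Apply (S) with $\psi=2(N-(2p+1)k)V$. It gives

$$F=F_0+\sum_{i=1}^mT_k(t_i)F_i,\qquad\sum_{i=0}^m\|F_i\|_{N-k}^2\le2\cdot4^{2p+1}(m+1)^{2p}\|F\|_N^2.$$

Hence $\sum_i\|F_i\|_{N-k}\le(2m)^C\|F\|_N$.

Repeat this for each $F_i$, with $N-k$ in place of $N$. Since $k\ge N/(4p+2)$, the index drops to some $N'\le2p$ within $C\log(2N)$ rounds. The factors extracted by then have total order at most $N-N'$. By (4.2) and Cauchy's estimates, each remaining function is a polynomial of degree at most $N'$ whose monomial coefficients are at most $C$ times its norm. □

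The next lemma is a version of the Bernstein–Walsh–Siciak theorem that is uniform in the frame. We follow the usual $\bar\partial$ proof. Call a holomorphic map *real* if $F(\bar z)=\overline{F(z)}$.

**Lemma 4.2.** *Let $12/N\le\rho\le1$, and let $F$ be real and holomorphic on $\Omega_\rho$ with $|F|\le1$. There is a real polynomial $\tilde F$ of degree at most $N$ such that, for $|\alpha|\le2$,*

$$|\partial^\alpha\tilde F|\le CN^{2p+6}e^{NV}\ \text{ on }\mathbb C^p,\qquad|\partial^\alpha(F-\tilde F)|\le CN^{2p+6}e^{-N\rho/4}\ \text{ on }\Omega_{\rho/8}.$$

*Proof.* By (4.1), $\Omega_\rho$ has volume at most $C$, and there is a smooth cutoff $\chi$ supported in $\Omega_\rho$ with $\chi=1$ on $\Omega_{\rho/2}$ and $|\nabla\chi|\le C\rho^{-2}\le CN^2$.

Apply (H) with $\omega=F\bar\partial\chi$ and $\psi=2(N-2)V$. By (4.1), the solution satisfies $\|u\|_N\le CN^2e^{-N\rho/2}$. So $\tilde F=\chi F-u$ is entire, and $\|\tilde F\|_N\le CN^2$.

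Now apply (4.2) to $\tilde F$ everywhere, and to $u=F-\tilde F$ at points of $\Omega_{\rho/4}$. This gives the two bounds for $\alpha=0$ with the factor $N^{2p+2}$, the second on $\Omega_{\rho/4}$. Cauchy's estimates on balls of radius $N^{-2}$ give the derivative bounds, because $V$ changes by at most $\sqrt2/N<\rho/8$ from the center of such a ball. Finally, replace the coefficients of $\tilde F$ by their real parts. □

### 4.2 From Holomorphic Squares to Polynomial Squares

**Proposition 4.3.** *For every $\kappa\ge1$ there is $C_1=C_1(p,\kappa)$ with the following property. Let $d\ge2$, let the frame have $m\le d^\kappa$ members, and suppose $\rho:=C_1\log^2d/d\le1$. Let $S$ be real and holomorphic on $\Omega_\rho$ with $|S|\le d^\kappa$. Suppose that $\nabla^2S$ is a uniform limit on $\Omega_\rho$ of finite sums $\sum_jY_jY_j^T$, where the $Y_j$ are real holomorphic vectors with $\sum_j\|Y_j\|_{\Omega_\rho,\infty}^2\le d^\kappa$. Then some $s\in\Sigma_d$ satisfies $|s-S|\le1/d$ on $D$.*

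*Proof.* In this proof $C$ may depend on $\kappa$ but not on $C_1$. For large $C_1$, the condition $\rho\le1$ forces $d$ to be large. Put $N=\lfloor d/64\rfloor$, so that $N\rho\ge12$.

Choose a sum $\sum Y_jY_j^T$ within $e^{-N}$ of $\nabla^2S$. Apply Lemma 4.2, after scaling, to $S$ and to the entries of each $Y_j$. Put

$$E=\nabla^2\tilde S-\sum_j\tilde Y_j\tilde Y_j^T.$$

The entries of $E$ are bounded by $d^Ce^{-N\rho/4}$ on $\Omega_{\rho/8}$ and by $d^Ce^{2NV}$ everywhere. Hence they are bounded by $d^Ce^{-N\rho/8}e^{3NV}$ on all of $\mathbb C^p$.

Since $\int e^{-2NV}\le C$ for $N\ge p+1$, it follows that $\|E_{jk}\|_{4N}\le d^Ce^{-N\rho/8}$. By Lemma 4.1,

$$[E_{jk}]_{4N}\le\exp(C\log^2d-N\rho/8).$$

Proposition 2.2 and Lemma 4.2 now give $s\in\Sigma_{64N}$ with $|s-S|\le\exp(C\log^2d-N\rho/8)$ on $D$. This is at most $1/d$ if $C_1$ is large. □

### 4.3 Approximating a Maximum

**Theorem 4.4.** *For every $\kappa\ge1$ there is $C_2=C_2(p,\kappa)$ with the following property. Let $d\ge2$, $m\le d^\kappa$ and $L\ge1$. Let $\ell_1,\dots,\ell_m$ be affine functions with $|\ell_i|\le A_i$ on a cube $W$, where $A_i\ge L$. Suppose that*

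$$\varepsilon_i:=C_2\sqrt{LA_i}\,\frac{\log^3d}{d}\le1\qquad\text{for all }i.$$

*Then there is $s\in\Sigma_d$ with*

$$\max_i(\ell_i-\varepsilon_i)\le s\le\max(0,\ell_1,\dots,\ell_m)\qquad\text{on }\{x\in W:\max_i\ell_i(x)\le L\}.$$

*Proof.* We may take $W=[-1,1]^p$. Then $y_i=\nabla\ell_i$ satisfies $|y_i|\le A_i$. The coordinates and the functions $1+(\ell_i-L)/A_i$ form a frame, and its polytope $D$ is the set in the statement. Put

$$\kappa'=2\kappa+8,\qquad\rho=C_1(p,\kappa')\frac{\log^2d}d,\qquad\sigma_i=3\rho\sqrt{LA_i}.$$

If $C_2$ is large, then $d$ is large, $L\le d$, $A_i\le d^2$, $1/d\le\rho\le\sigma_i\le1$, and

$$\sigma_i(1+\log(md))+3/d\le\varepsilon_i.\tag{4.3}$$

Define

$$\gamma_i(z,\tau)=\frac1{md}\exp\frac{\ell_i(z)-\tau}{\sigma_i},\qquad G=\sum_i\gamma_i,\qquad S(z)=\int_0^\infty\big(1-e^{-G(z,\tau)}\big)d\tau.$$

This is the familiar smoothing of a maximum by independent Gumbel perturbations, with a separate scale for each piece.

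*Values on $D$.* Let $\mu=\max(0,\ell_1,\dots,\ell_m)$. Then $S\le\mu+\int_\mu^\infty G\,d\tau\le\mu+1/d$. With $\tau_i=\ell_i-\sigma_i\log(md)$ we have $G\ge e^{(\tau_i-\tau)/\sigma_i}$. Integrating over $[0,\tau_i]$ and using $\int_0^\infty\exp(-e^r)dr\le1$ gives $S\ge\tau_i-\sigma_i$, a bound that is trivial when $\tau_i\le0$. By (4.3),

$$\max_i(\ell_i-\varepsilon_i)+3/d\le S\le\mu+1/d.\tag{4.4}$$

*Bounds on $\Omega_\rho$.* For $z\in\Omega_\rho$, write $1+(\ell_i(z)-L)/A_i=\cos(\alpha+\mathrm i\beta)$ with $|\beta|<\rho$. We have $\cosh\beta\le1+\rho^2$, $|\sinh\beta|\le3\rho/2$ and $A_i\rho^2\le L$. Therefore

$$\operatorname{Re}\ell_i\le2L-A_i(1-\cos\alpha),\qquad|\operatorname{Im}\ell_i|\le\tfrac32A_i\rho|\sin\alpha|.$$

If $\operatorname{Re}\ell_i\ge0$, then $\sin^2\alpha\le2(1-\cos\alpha)\le4L/A_i$. Hence $|\operatorname{Im}\ell_i|\le\sigma_i$, and $\operatorname{Re}\gamma_i\ge|\gamma_i|/2$. The terms with $\operatorname{Re}\ell_i<0$ have total modulus at most 1. So $\hat G=\sum_i|\gamma_i|$ satisfies $\operatorname{Re}G\ge(\hat G-3)/2$. Also $\hat G\le e^{2L-\tau}$ for $\tau\ge2L$. It follows that

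$$|1-e^{-G}|+(\hat G+\hat G^2)|e^{-G}|\le C\min(1,\hat G)\le C\min(1,e^{2L-\tau}).\tag{4.5}$$

Thus $S$ is real and holomorphic on $\Omega_\rho$, with $|S|\le CL$.

*The Hessian.* Put $b_i=\gamma_i/\sigma_i$. Differentiation gives

$$\nabla^2S=\int_0^\infty\Big(\sum_i\frac{b_i}{\sigma_i}y_iy_i^T-\sum_{i,j}b_ib_jy_iy_j^T\Big)e^{-G}d\tau.$$

Integrating the identity $\partial_\tau(b_ie^{-G})=(\sum_jb_j-1/\sigma_i)b_ie^{-G}$ turns this into

$$\nabla^2S=\sum_i(b_ie^{-G})\big|_{\tau=0}\,y_iy_i^T+\sum_{i<j}\int_0^\infty b_ib_je^{-G}(y_i-y_j)(y_i-y_j)^Td\tau.$$

Each of $b_i$ and $e^{-G}$ is the exponential of a real entire function of $z$, and so is the square of one. Thus every term and integrand has the form $YY^T$.

By (4.5), the sums and integrals of the corresponding $\|Y\|_{\Omega_\rho,\infty}^2$ total at most $Cm^2d^6L\le d^{\kappa'}/2$. The vectors $Y$ are continuous in $\tau$ in the supremum norm. Riemann sums therefore show that Proposition 4.3 applies with $\kappa'$. Subtract $2/d$ from the resulting polynomial and use (4.4). □

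## 5 Theoretical Properties of the Estimator

We begin with a quantitative form of the denseness conjecture. We then treat the approximation of densities, the likelihood gap and the risk, in that order.

### 5.1 Denseness with a Rate

For pieces of bounded slope, the logarithms in Theorem 4.4 can be avoided.

**Proposition 5.1.** *If $\varphi$ is convex and 1-Lipschitz on $\mathbb R^p$, then for every $d\ge2$ some $s\in\Sigma_d$ satisfies $|s-\varphi|\le C/d$ on $[-1,1]^p$.*

*Proof.* We may assume that $d$ is large and $\varphi(0)=0$. Put $N=\lfloor d/32\rfloor$ and $\nu=c_1d\ge1$, with $c_1$ small. Mollifying at scale $1/\nu$ changes $\varphi$ by at most $1/\nu$ and makes it smooth, with $\|\nabla^2\varphi\|\le C\nu$.

Let $\theta$ be the Fourier transform of a smooth even bump function supported in $B$, scaled so that $\int_{\mathbb R^p}\theta^2=1$. It is real and entire, and $|\theta(z)|\le C(1+|z|)^{-p-1}e^{|\operatorname{Im}z|}$. Define

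$$S(z)=\nu^p\int_{\mathbb R^p}\theta(\nu(z-y))^2\varphi(y)dy,\qquad Y_y(z)=\nu^{p/2}\theta(\nu(z-y))\,(\nabla^2\varphi(y))^{1/2}.$$

Then $|S-\varphi|\le C/\nu$ on $\mathbb R^p$, and $\nabla^2S=\int Y_yY_y^Tdy$. With suprema over the polydisc of radius 4, we have $\sup|S|+\int\sup|Y_y|^2dy\le Ce^{C\nu}$.

Measure power series by the absolute sum of their coefficients, which is a submultiplicative norm. A function bounded by 1 on this polydisc has Taylor coefficients at most $4^{-|\alpha|}$. So it has norm at most $C$, while its remainder after degree $N$, and the second derivatives of that remainder, have norm at most $C2^{-N}$.

Let tildes denote Taylor polynomials of degree $N$. Then $E=\nabla^2\tilde S-\int\tilde Y_y\tilde Y_y^Tdy$ satisfies $[E_{jk}]_{2N}\le Ce^{C\nu}2^{-N}$ for the frame of coordinates. The same bound holds for $|S-\tilde S|$ on the cube. For small $c_1$ it is exponentially small in $d$, and Proposition 2.2 finishes the proof. □

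A continuous convex function $\varphi$ on a compact convex set is the uniform limit, as $\Lambda\to\infty$, of the Lipschitz convex functions $\min_{x'}(\varphi(x')+\Lambda|x-x'|)$. So Proposition 5.1 contains Conjecture 5.1 of [Hu and Cytrynbaum].

### 5.2 Convergence in Hellinger Distance

**Proposition 5.2.** *There is $c_0=c_0(p)>0$ with the following property. Let $f$ be a log-concave density, $d\ge2$, $L\ge4\log d$ and $Q=Q_L(f)$. Suppose $\varepsilon:=L\log^3d/d\le c_0$. Then there is $s\in\Sigma_d$ such that $e^{-s}\ge f$ on $Q$, $\int_{\mathbb R^p}e^{-s}\le1+C\varepsilon$, and*

$$J:=\int_{\mathbb R^p}e^{-s}-\int_Qf+\int_Qf\,(s+\log f)\le C\varepsilon^2.$$

*Proof.* For small $c_0$, both $d$ and $L$ are large, and $\varepsilon\ge L/d$. Write $f=e^{-u}/Z$ with $\min u=0$. The statement is affine invariant, so by John's theorem we may assume $B\subseteq\{u\le1\}\subseteq pB$. Then $Z\ge c$. Convexity gives $\{u\le t\}\subseteq2ptB$ for $t\ge1$, so $u(x)\ge|x|/(2p)-1$. From now on, redefine $u=+\infty$ outside $Q$, keeping $Z$ unchanged.

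*Limiting the slope.* Put $\Lambda=c_1\varepsilon^{-2}$, where $c_1\le1$ is a small constant fixed below. We then take $c_0\le\sqrt{c_1}$, so that $1\le\Lambda\le d^2$. Let

$$v(x)=\min_{x'\in Q}\big(u(x')+\Lambda|x-x'|\big).$$

This function is convex and $\Lambda$-Lipschitz, with $0\le v\le u$ and $v(x)\ge|x|/(2p)-1$. We claim that

$$\int(e^{-v}-e^{-u})\le C/\Lambda,\qquad\int(1+|\nabla v|)e^{-v}\le C.\tag{5.1}$$

For the first bound, note that $\{v\le t\}\subseteq\{u\le t\}+(t/\Lambda)B$. By Steiner's formula, the volumes of $\{v\le t\}$ and $\{u\le t\}$ differ by at most $C(1+t)^p/\Lambda$. Integrate this against $e^{-t}dt$. For the second, $e^{-v}$ is unimodal on every line, so its total variation there is twice its maximum. Apply this to lines parallel to the axes and use $e^{-v}\le e^{1-|x|/(2p)}$.

*Choosing the affine pieces.* The convex body $D_0=\{v\le L\}$ contains $Q$ and lies in $W=[-4pL,4pL]^p$. Put

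$$\ell_y(x)=\min_{x'\in Q}\big(u(x')+\langle y,x-x'\rangle\big).$$

By the minimax theorem, $v=\max_{|y|\le\Lambda}\ell_y$. Where $v$ is differentiable, the maximum is attained at $y=\nabla v(x)$. Moreover $\ell_0=0$, and $|\ell_y-\ell_{y'}|\le CL|y-y'|$ on $W$.

Take a $1/d$-net $y_1,\dots,y_m$ of $\Lambda B$ with $m\le d^{4p}$. Apply Theorem 4.4 to the $\ell_{y_i}$, with $A_i=CL(1+|y_i|)$. This is allowed for small $c_1$, since $\varepsilon_i\le C\varepsilon\sqrt{1+|y_i|}\le C\sqrt{c_1}$. Using the net point nearest to $\nabla v(x)$, we obtain $s\in\Sigma_d$ with

$$0\le v-s\le C\varepsilon\sqrt{1+|\nabla v|}\qquad\text{almost everywhere on }D_0.\tag{5.2}$$

Fix $c_1$ so small that the right side is at most 1. By continuity, $0\le v-s\le1$ on all of $D_0$. In particular, $s\le u$ everywhere.

*The tail.* We have $s(0)\le1$, and $s\ge L-1$ on $\partial D_0$. By convexity, $s(\lambda x)\ge1+\lambda(L-2)$ for $x\in\partial D_0$ and $\lambda\ge1$. Hence

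$$\int_{\mathbb R^p\setminus D_0}e^{-s}\le CL^pe^{-L}\le Cd^{-2}\le C\varepsilon^2.\tag{5.3}$$

*The integrals.* On $D_0$ we have $e^{-s}-e^{-v}\le e^{1-v}(v-s)$. So (5.1)–(5.3) give $\int e^{-s}\le Z+C\varepsilon$.

The polynomial we want is $s+\log Z$. Its value of $J$ satisfies

$$ZJ=\int e^{-s}\Psi(u-s),\qquad\Psi(w)=1-(1+w)e^{-w}\le\min(1,w^2),$$

where $\Psi(\infty)=1$. For $a,b\ge0$ we have $\min(1,(a+b)^2)\le4(1-e^{-a})+2b^2$. Taking $a=u-v$ and $b=v-s$ gives

$$\int_{D_0}e^{-s}\Psi(u-s)\le C\int(e^{-v}-e^{-u})+C\varepsilon^2\int(1+|\nabla v|)e^{-v}\le C\varepsilon^2.$$

Together with (5.3), this bounds $J$. □

**Theorem 5.3.** *For every $d\ge2$, with the supremum taken over all log-concave densities supported in $K$,*

$$\frac c{d^2}\le\sup_f\inf_{g\in\mathcal F_d}H^2(f,g)\le C\,\frac{\log^8d}{d^2}.$$

*The lower bound remains true if $\Sigma_d$ is replaced by all polynomials of degree at most $d$.*

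*Proof.* For the upper bound take $L=4\log d$. Since $H^2\le2$, we may assume $\varepsilon\le c_0$ and use Proposition 5.2. The inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ gives $H^2(f1_Q,e^{-s})\le J$. Lemma 3.1(i) gives $H^2(f,f1_Q)\le2^pd^{-2}$. Thus $H(f,e^{-s})\le C\varepsilon$. Restricting $e^{-s}$ to $K$ does not increase this distance, and normalizing at most doubles it.

For the lower bound we may assume, by affine invariance, that $[-2,2]^p\subseteq K$. Let $f$ be uniform on $[-1,1]^p$, and write $g=2^{-p}e^{-r}1_K$ with $\deg r\le d$. By Fubini's theorem it suffices to show, on each line through the cube parallel to the first axis, that

$$\int_{-1}^1(1-e^{-r/2})^2dt+\int_1^2e^{-r}dt\ge c\eta,\qquad\eta=d^{-2}.$$

This is clear if $|r|>1$ on a subset of $[-1,1]$ of measure at least $\eta$. Otherwise we use Remez's inequality [Borwein and Erdélyi (1995)]: a polynomial of degree at most $d$, bounded by 1 on a fraction $\vartheta$ of an interval, is bounded by $T_d(2/\vartheta-1)$ on the whole interval. It gives $|r|\le T_d(1+4\eta)\le e^3$ on $[-1,1+\eta]$. The second integral is then at least $c\eta$. □

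Taking $f=f^*$, first with $K$ compact and then with $K=\mathbb R^p$, gives both parts of Theorem 5.2 of [Hu and Cytrynbaum]. The rate does not depend on the data.

### 5.3 Convergence of the Likelihood

The argument for Theorem 5.3 in [Hu and Cytrynbaum] passes from weak convergence to uniform convergence on $K$. That step is unavailable, because $f^*$ is discontinuous. We work with $\Phi$ instead.

**Theorem 5.4.** *(i) For all data, $\Delta_d\le C(n+\log d)\log^3d/d$ whenever $(n+\log d)\log^3d/d\le c$.*

*(ii) Fix data with $C_n\subset\operatorname{int}K$. Then, as $d\to\infty$,*

$$\Delta_d\asymp\begin{cases}1/d&\text{if }\log f^*\text{ is not affine on }C_n,\\(\log d/d)^2&\text{if }\log f^*\text{ is affine on }C_n,\end{cases}$$

*and $\|\log f_d-\log f^*\|_{C_n,\infty}=O(\sqrt{\Delta_d})$. The constants in (ii) depend on the data and on $K$.*

*Proof.* (i) Take $L=2pn+4\log d$. By Lemma 3.1(iii), all data points lie in $Q_L(f^*)$. The polynomial given by Proposition 5.2 for $f^*$ therefore has $P_ns\le P_nh$ and $\int e^{-s}\le1+C\varepsilon$. Hence $\Delta_d\le C\varepsilon$.

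(ii) Let $d$ be large, let the constants depend on the data and $K$, and put the origin in the interior of $C_n$.

*Upper bounds.* Extend $h|_{C_n}$ to $\mathbb R^p$ as the maximum of its affine pieces. Proposition 5.1 gives $q\in\Sigma_d$ with $\|q-h\|_{C_n,\infty}\le C/d$. If $h$ is affine on $C_n$, let $q$ be that affine function. In both cases $q$ is convex and bounded by $C$ on $C_n$, so $q(x)\ge-C(1+|x|)$ everywhere.

Write $C_n=\{\max_j\lambda_j\le1\}$ with finitely many linear forms $\lambda_j$. Choose $b>0$ so that $t_j=1+(\lambda_j-1)/b\ge-1$ on $C_n$. Put

$$k=\lfloor d/2\rfloor-1,\qquad w(t)=d^{-2}\int_0^t(t-\tau)T_k(\tau)^2d\tau,\qquad\eta=(16\log d/d)^2.$$

The polynomial $w$ is convex and nonnegative, and $w\le d^{-2}$ on $[-1,1]$. By (2.1), $T_k(1+\eta)^2\ge d^6$, so $w(1+r)\ge d^4(r-\eta)_+^2/2$.

Let $s=q+\sum_jw(t_j)\in\Sigma_d$. Integrating over the boundaries of the sets $(1+br)C_n$ gives

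$$\int_{\mathbb R^p\setminus C_n}e^{-s}\le C\int_0^\infty e^{Cr-d^4(r-\eta)_+^2/2}dr\le C\eta.$$

Therefore $\Delta_d\le\Phi(s)-\Phi(h)\le C(\|q-h\|_{C_n,\infty}+\eta)$, which proves both upper bounds.

*Comparison with a tent function.* Let $\bar s$ be the largest convex function with $\bar s(X_i)\le s_d(X_i)$ for all $i$. Then $\bar s\ge s_d$, with equality at the data, and $\bar s=+\infty$ outside $C_n$. The function $\bar s$ is affine on each simplex of some triangulation of $C_n$ with vertices among the data. There are only finitely many such triangulations.

Since $\Phi(\bar s)\ge\Phi(h)$,

$$\int_{C_n}(e^{-s_d}-e^{-\bar s})+\int_{K\setminus C_n}e^{-s_d}=\Phi(s_d)-\Phi(\bar s)\le\Delta_d.\tag{5.4}$$

By Lemma 3.2, $s_d$ and $\bar s$ are bounded on $C_n$ uniformly in $d$. So $\int_{C_n}(\bar s-s_d)\le C\Delta_d$. On each simplex, $\bar s-s_d$ is concave and nonnegative, so its maximum is at most $p+1$ times its mean. Thus

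$$\|\bar s-s_d\|_{C_n,\infty}\le C\Delta_d.\tag{5.5}$$

By Lemma 3.1(ii), boundedness and (5.5), the $L^2(C_n)$ norm of $\bar s-h$ is at most $C\sqrt{\Delta_d}$. This function lies in a finite-dimensional space of continuous functions on $C_n$ that does not depend on $d$. The same bound therefore holds in the supremum norm, and (5.5) gives $\|s_d-h\|_{C_n,\infty}\le C\sqrt{\Delta_d}$.

*Lower bounds.* Suppose $\nabla\bar s$ jumps by a vector of length $\zeta$ across the common facet of two simplices. On a short normal segment through the centroid of the facet, $\bar s$ is an affine function plus $\zeta|t|/2$. By [Bernstein (1914)], every polynomial of degree at most $d$ has uniform distance at least $c/d$ from $|t|$ on $[-1,1]$. So (5.5) gives $\zeta\le Cd\Delta_d$.

Any two simplices are joined by a chain of adjacent ones. Hence there is an affine function $a_d$ with

$$\|s_d-a_d\|_{C_n,\infty}\le Cd\Delta_d.\tag{5.6}$$

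If $h$ is not affine on $C_n$, the left side stays bounded away from zero, because $s_d\to h$ uniformly there. So $\Delta_d\ge c/d$.

It remains to show $\Delta_d\ge c(\log d/d)^2$ in the affine case. We may assume $\Delta_d\le d^{-3/2}$. Put $\eta'=(\log d/(4d))^2$. Applying Remez's inequality along rays from the origin, and using (5.6) and (2.1), we get

$$|s_d-a_d|\le Cd^{-1/2}T_d(1+2\eta')\le C\qquad\text{on }(1+\eta')C_n.$$

Thus $s_d\le C$ on this set, which lies in $K$ for large $d$. By (5.4),

$$\Delta_d\ge c\operatorname{vol}\big((1+\eta')C_n\setminus C_n\big)\ge c\eta'.\qquad\square$$

Both cases of (ii) occur. If $n=p+1$, then $h$ is affine on $C_n$. For the univariate data $-10,-1,0,1,10$, an affine $h$ would be constant by symmetry. This is impossible, since $P_n|x|<5$ and so adding a small positive multiple of $|x|$ lowers $\Phi$.

### 5.4 Convergence to the True Density

Now let the $X_i$ be independent with log-concave density $f_0$ and law $P$. Put

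$$r_n=\begin{cases}n^{-4/5}&(p=1),\\n^{-2/(p+1)}\log n&(p\ge2),\end{cases}\qquad\Gamma=P_n\log\frac{f^*}{f_0},\qquad\mathcal D_n=\sup_{A\text{ convex}}|P_n(A)-P(A)|.$$

We use two known bounds, both uniform in $f_0$:

- For $p\le3$, $\mathbb E\Gamma\le Cr_n$. This is [Feng et al. (2021), equation (2)], based on [Kim and Samworth (2016)].
- For $p\ge4$, $\mathbb E\mathcal D_n\le Cn^{-2/(p+1)}$. This is [Kur et al. (2019), Corollary 1].

**Theorem 5.5.** *For $n\ge p+1$ and $d\ge2$, with the supremum taken over all log-concave densities supported in $K$,*

$$\frac c{d^2}\le\sup_{f_0}\mathbb E\,H^2(f_d,f_0)\le C\Big(r_n+\frac{\log^8n}{d^2}\Big).$$

*Proof.* The lower bound follows from Theorem 5.3. For the upper bound, apply Proposition 5.2 to $f_0$ with degree $\min(d,n)$ and $L=4\log n$. Then $\varepsilon^2\le C(d^{-2}\log^8n+1/n)$. We may assume that $\varepsilon\le c_0$ and that $n$ is large, since otherwise the claim is trivial. Put

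$$w=-s-\log f_0,\qquad\Xi=\int_{\mathbb R^p}e^{-s}-1-P_nw.$$

Then $\Delta_d\le\Phi(s)-\Phi(h)\le\Gamma+\Xi$. Lemma 3.1(ii) gives $H^2(f_d,f_0)\le2\Delta_d+2\Gamma$. Since also $H^2\le2$,

$$H^2(f_d,f_0)\le4\min(\Gamma,1)+2\Xi_+.\tag{5.7}$$

Let $\mathcal A$ be the event that all $X_i$ lie in $Q$. By Lemma 3.1(i), it fails with probability at most $2^p/n$. Given $\mathcal A$, the $X_i$ are independent with density $f_01_Q/P(Q)$. Because $w\ge0$ on $Q$, we have $\mathbb E[\Xi\mid\mathcal A]\le J$ and

$$\int_Qf_0w^2\le2\int_Qf_0(e^w-1-w)\le2J.$$

So the conditional variance of $\Xi$ is at most $4J/n$, and $\mathbb E[\Xi_+\mid\mathcal A]\le J+2\sqrt{J/n}$. By (5.7),

$$\mathbb EH^2(f_d,f_0)\le4\,\mathbb E\min(\Gamma,1)+C(\varepsilon^2+1/n).$$

This settles $p\le3$.

For $p\ge4$ we bound $\Gamma$ by the level-set argument of [Kur et al. (2019)]. Rescale so that $\|f_0\|_\infty=1$, and suppose $\mathcal D_n\le1/4$. By Lemma 3.1(iii), the convex set $Q_{4p}(f^*)$ contains at least half of the data, so its probability is at least $1/4$. Its volume is at most $e^{4p}/\|f^*\|_\infty$. Hence $\|f^*\|_\infty\le4e^{4p}$.

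The function $g=\log(f^*+n^{-2})$ then has convex superlevel sets and oscillation at most $C\log n$. Therefore $P_ng\le Pg+C\mathcal D_n\log n$. By $\log t\le2(\sqrt t-1)$ and Lemma 3.1(i),

$$P(g-\log f_0)\le2\Big(\int\sqrt{f_0f^*}+\frac1n\int\sqrt{f_0}-1\Big)\le\frac{2^{p+1}}n.$$

It follows that

$$\min(\Gamma,1)\le C\mathcal D_n\log n+C/n+|(P_n-P)\log f_0|,$$

and this holds trivially when $\mathcal D_n>1/4$. The tail bound in Lemma 3.1(i) shows that $\log f_0(X_1)$ has variance at most $C$. Taking expectations gives $\mathbb E\min(\Gamma,1)\le Cr_n$. □

For $K=\mathbb R^p$, the minimax risk is at least $cn^{-4/5}$ when $p=1$ and $cn^{-2/(p+1)}$ when $p\ge2$ [Kim and Samworth (2016)]. So $f_d$ is minimax optimal for $p=1$ once $d\ge n^{2/5}\log^4n$. For $p\ge2$ it is optimal up to a factor $\log n$ once $d\ge n^{1/(p+1)}\log^4n$. The lower bound in Theorem 5.5 shows that neither power of $n$ can be reduced. At these threshold degrees the polynomial has $o(n)$ coefficients.

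## 6 Future Work

1. Logarithmic factors. The bounds in Theorem 5.3 differ by $\log^8d$. We do not know the correct power of the logarithm.

2. Dimension. We have not tracked how the constants depend on $p$.

3. Computation. Our results concern the exact maximizer. Bounding the running time of the stochastic gradient method of [Hu and Cytrynbaum] at the degrees found here remains open.
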